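# CQW: An Order-Optimal Algorithm for Partial Recovery of Ising Trees from Noisy Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an Ising tree on $d$ nodes when each node is observed through its own binary symmetric channel, whose crossover probability is unknown and at most $q_{\max}$. The tree can then be learned only up to exchanges of leaves with their neighbors. For edge correlations of magnitude between $\rho_{\min}$ and $\rho_{\max}$, Tandon, Yuan and Tan (2021) gave a sufficient sample size scaling as $\rho_{\min}^{-8}$ and a necessary one scaling as $\rho_{\min}^{-2}$. Their bounds also differ in $\rho_{\max}$ and $q_{\max}$. We close all three gaps. With $\eta=1-2q_{\max}$, the minimax sample complexity at error probability $\tau$ is, up to universal constants,

$$
\frac{(1-\rho_{\max})+(1-\eta^2)(1-\eta^2\rho_{\min})}{\eta^4\,\rho_{\min}^2\,(1-\rho_{\max})^2}\,\log\frac d\tau .
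$$

This rate is attained by a new polynomial-time algorithm, Certified Quartet Walks (CQW), which needs no knowledge of $\rho_{\min}$, $\rho_{\max}$ or $q_{\max}$. An error exponent analysis shows that the two algorithms studied by Tandon et al. cannot attain it.

## 1. Introduction

A graphical model records the conditional independence relations of a random vector in a graph. When the graph is a tree and the data are clean, the algorithm of Chow and Liu (1968) learns it from pairwise statistics. In many applications, however, each variable is measured by a separate device, and the devices differ in reliability. A node may then appear more correlated with a distant, accurately measured node than with its own neighbor, and the Chow–Liu algorithm becomes inconsistent.

Katiyar, Shah and Caramanis (2020) showed that an Ising tree can still be learned in this setting, up to a small equivalence class. Tandon, Yuan and Tan (2021) sharpened their sample bound, proved an impossibility result, and introduced the Symmetrized Geometric Averaging (SGA) algorithm. They asked for tighter dependence on $(\rho_{\min},\rho_{\max},q_{\max})$, and for an algorithm that does not require $\rho_{\max}$. We answer both questions. Define

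$$
\eta=1-2q_{\max},\qquad \kappa=\eta^2\rho_{\min},\qquad
\Lambda=\underbrace{\frac1{\kappa^2(1-\rho_{\max})}}_{\Lambda_1}+\underbrace{\frac{(1-\eta^2)(1-\kappa)}{\kappa^2(1-\rho_{\max})^2}}_{\Lambda_2}. \tag{1}
$$

Our contributions are as follows.

- First, every estimator needs $\Omega(\Lambda\log(d/\tau))$ samples. This holds for all values of the three parameters, including $\rho_{\min}=\rho_{\max}$.
- Second, CQW succeeds with $O(\Lambda\log(d/\tau))$ samples. Its only inputs are the samples and $\tau$.
- Finally, on a four-node star with edge correlation $\rho$, SGA and the algorithm of Katiyar et al. have error exponent $O(\rho^4)$, whereas CQW achieves $\Omega(\rho^2)$. A better analysis of those algorithms therefore could not give our result.

### 1.1 Related Work

The table compares bounds for this problem. Universal constants and the factor logarithmic in $d$ are omitted.

| Result | Type | Number of samples |
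|---|---|---|
| Tandon et al. (2021), Thm. 3 | sufficient | $\max\{1,\rho_{\max}^2/\eta^2\}\,\eta^{-4}\rho_{\min}^{-8}(1-\rho_{\max})^{-2}$ |
| Daskalakis et al. (2011), applied to this model | sufficient | $\eta^{-8}\rho_{\min}^{-4}(1-\rho_{\max})^{-2}$ |
| Tandon et al. (2021), Thm. 1 | necessary | at most $\eta^{-2}\rho_{\min}^{-2}(1-\rho_{\max})^{-1}$ |
| This paper | necessary and sufficient | $\Lambda$, which is at most $2\eta^{-4}\rho_{\min}^{-2}(1-\rho_{\max})^{-2}$ |

Katiyar et al. (2022) extended the problem to larger alphabets. For binary variables, their bounds retain the gap between $\rho_{\min}^{-8}$ and $\rho_{\min}^{-2}$.

Casanellas, Garrote-López and Zwiernik (2021) observed that the noisy variables are the leaves of a latent tree whose topology encodes the equivalence class. Phylogenetic methods therefore apply, and this gives the second row. Under the distance $-\log|\mathbb E[Y_iY_j]|$, every edge of the latent tree lies on a leaf-to-leaf path of length at most $\log(1/\kappa)$. Corollary 1 of Daskalakis, Mossel and Roch (2011) needs accurate distances up to twice that length, hence correlations accurate to order $\kappa^2(1-\rho_{\max})$. CQW needs only accuracy of order $\kappa(1-\rho_{\max})$, and less when the noise is weak.

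For exact recovery by the Chow–Liu algorithm, Bresler and Karzand (2020) obtained the rate $\rho_{\min}^{-2}(1-\rho_{\max})^{-1}$ without noise. Nikolakakis, Kalogerias and Sarwate (2021) showed that $O(\kappa^{-2}(1-\rho_{\max})^{-2}\log(d/\tau))$ samples suffice under identical noise. Neither result covers unequal noise.

CQW draws on several earlier ideas. Assembling a tree from overlapping short quartets is due to Erdős et al. (1999). Ordering nodes by where they meet a fixed path is used by Daskalakis et al. (2011), and tests that may abstain are used by Gronau, Moran and Snir (2012). Bresler and Karzand (2020) exploit the small variance of a difference of strongly correlated spins. Our last step is single-linkage clustering (Gower and Ross, 1969). The new ingredients are the comparison bound in Lemma 3 and the reconstruction from walk lengths in Proposition 2.

## 2. Preliminaries and Problem Statement

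Logarithms are natural, and $D(\cdot\|\cdot)$ is the KL-divergence. Proofs are given in the appendices.

### 2.1 System Model

Let $\mathrm T$ be a tree on $\{1,\dots,d\}$ with $d\ge4$, and let $(X_1,\dots,X_d)\in\{\pm1\}^d$ be Markov on $\mathrm T$. We observe $Y_i=X_iN_i$. The signs $N_i$ are independent of each other and of $X$, with $\Pr(N_i=-1)=q_i$. As in Tandon et al. (2021), we assume:

- **P1.** $\mathbb E X_i=0$ for every $i$.
- **P2.** On each edge, $\rho_{ij}=\mathbb E[X_iX_j]$ satisfies $0<\rho_{\min}\le|\rho_{ij}|\le\rho_{\max}<1$.
- **P3.** $0\le q_i\le q_{\max}<1/2$ for every $i$.

Under P1, the products $X_iX_j$ over the edges, together with any single $X_k$, are independent. Writing $\eta_i=1-2q_i\in[\eta,1]$, we obtain for $i\ne j$

$$
r_{ij}\triangleq\mathbb E[Y_iY_j]=\eta_i\eta_j\prod_{e\in\mathrm{path}(i,j)}\rho_e. \tag{2}
$$

In particular, $|r_{ij}|\ge\kappa$ on every edge. The empirical mean of $Y_iY_j$ is denoted $\hat r_{ij}$.

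### 2.2 Equivalent Tree Structures

Take a set of leaves of $\mathrm T$ with pairwise distinct neighbors, and exchange each of these leaves with its neighbor. The trees obtainable in this way form the equivalence class $[\mathrm T]$. In general, the law of $Y$ does not distinguish between its members (Katiyar et al., 2020).

### 2.3 Problem Statement

An estimator $\Psi$ maps $n$ independent copies of $Y$ to a tree. The minimax error is

$$
\mathcal M_n=\inf_\Psi\ \sup\ \mathbb P(\Psi\notin[\mathrm T]),
$$

where the supremum is over all trees, correlations and noise levels satisfying P1–P3. We seek the least $n$ with $\mathcal M_n\le\tau$, denoted $n^*$.

## 3. Impossibility Result

**Theorem 1 (Necessary number of samples).** *Let $0<\tau\le\min\{1/2,d/64\}$. If $\mathcal M_n\le\tau$, then*

$$
n\ge\frac{\Lambda}{1200}\log\frac d\tau .
$$

The proof uses three families of trees. Two of them move leaves of a star to a strongly correlated neighbor of its center, as in Tandon et al. (2021). In one of these we also lower the noise of each moved leaf, so that its correlation with the center stays the same. This weakens the evidence for the move and produces the term $\Lambda_2$. The third family attaches a leaf to a noisy chain and covers weak correlations.

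## 4. The Bound of Tandon et al. and a Matching Sufficiency Result

We first recall the bound being improved.

**Theorem 2 (Tandon et al., 2021, Thm. 3 and Prop. 1).** *Let $t_2=\eta^2\rho_{\min}^4\min\{1,\eta/\rho_{\max}\}$. Given the parameter bounds, both SGA and the algorithm of Katiyar et al. (2020) recover $[\mathrm T]$ with probability at least $1-\tau$ when*

$$
n\ge\frac{3200}{t_2^2(1-\rho_{\max}^2)^2}\log\frac{d^2}{\tau}.
$$

Those algorithms classify every quartet of nearby nodes that they examine. This requires small relative error in the correlations of non-adjacent nodes. Our main result avoids that requirement.

**Theorem 3 (Sufficient number of samples).** *Let $0<\tau<1$. Given only the samples and $\tau$, CQW outputs a member of $[\mathrm T]$ with probability at least $1-\tau$ when*

$$
n\ge1000\,\Lambda\log\frac{d^4}{\tau}. \tag{3}
$$

*It uses $O(nd^2+d^3\log d)$ arithmetic operations.*

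Together, Theorems 1 and 3 give

$$
n^*=\Theta\big(\Lambda\log(d/\tau)\big)\qquad\text{for } \tau\le\min\{1/2,d/64\},
$$

with universal constants.

The formula shows when noise starts to matter as $\rho_{\max}\to1$. If $\rho_{\min}$ stays bounded away from $1$, the noiseless rate persists exactly as long as $q_{\max}=O(1-\rho_{\max})$. If $\rho_{\min}=\rho_{\max}$, it persists exactly as long as $q_{\max}=O(\sqrt{1-\rho_{\max}})$.

## 5. Certified Quartet Walks (CQW)

Suppose for the moment that all correlations are positive, and fix distinct nodes $x,y$. For any other node $w$, put

$$
s_w=\frac{r_{xw}+r_{yw}}2,\qquad \beta_w=\frac{r_{xw}-r_{yw}}{2s_w}. \tag{4}
$$

By (2), $\beta_w$ depends only on where $w$ meets the path from $x$ to $y$, and it decreases along that path. So $\beta_w>\beta_z$ proves that an edge separates $\{w,x\}$ from $\{y,z\}$.

Now suppose $w,x,y,z$ is a path in $\mathrm T$. Each of the denominators $s_w,s_z$ then contains the correlation of an edge, and the possibly tiny correlation $r_{wz}$ is never used. CQW certifies such quadruples and is allowed to abstain on all others.

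**Algorithm 1: CQW**

*Input:* $n$ samples and $\tau$. Set $\varepsilon=\sqrt{2\log(d^4/\tau)/n}$.

1. **Fix signs.** Find a maximum-weight spanning tree for the weights $|\hat r_{ij}|$. Negate some of $Y_2,\dots,Y_d$ so that $\hat r_{ij}\ge0$ on its edges.

2. **Certify quadruples.** For each ordered pair $(x,y)$ and each other node $w$, compute $\hat s_w$ from (4) with $\hat r$ in place of $r$. If $\hat s_w\le0$, set $I_{xy}(w)=\mathbb R$. Otherwise compute $\hat\beta_w$ likewise and set $I_{xy}(w)=[\hat\beta_w-h_w,\hat\beta_w+h_w]$, where
$$
h_w=\frac{2\varepsilon\sqrt{(1-\hat r_{xy})(1-\hat s_w)}+5\varepsilon^2}{\hat s_w}. \tag{5}
$$
Call $(w,x,y,z)$ *certified* if $I_{xy}(w)$ lies strictly to the right of $I_{xy}(z)$.

3. **Measure walks.** A *walk* is a sequence $x_1,\dots,x_t$, with $t\ge3$ and $x_1,x_2,x_3$ distinct, in which every four consecutive terms are certified. Let $g(x,y)$ be the largest value of $t-2$ over walks with $\{x_1,x_2\}=\{x,y\}$. If walks can be arbitrarily long, return an arbitrary tree.

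4. **Merge.** Start with singleton blocks, each headed by its only node. For $k=d,d-1,\dots,1$, consider the graph of pairs with $g\ge k$. In each component containing several current blocks, select one block, choosing a singleton if there is one. Join its head by an edge to the head of each other block, and merge these blocks under the selected head.

*Output:* the edges added in Step 4.

**Definition 1.** A set of ordered quadruples of distinct nodes is *faithful* to $\mathrm T$ if:

- **F1.** For each member $(w,x,y,z)$, some edge of $\mathrm T$ separates $\{w,x\}$ from $\{y,z\}$.
- **F2.** Every three-edge path of $\mathrm T$, read in either direction, is a member.

Theorem 3 follows from the next two propositions, since Steps 1 and 2 take $O(nd^2+d^3)$ operations.

**Proposition 1.** *Under (3), the certified quadruples are faithful to $\mathrm T$ with probability at least $1-\tau$.*

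**Proposition 2.** *Steps 3 and 4 can be performed in $O(d^3\log d)$ operations. If the certified quadruples are faithful to $\mathrm T$, the output belongs to $[\mathrm T]$.*

The intervals defined by (5) may be too narrow to contain the individual values $\beta_w$. They still give valid comparisons, because the errors in $\hat\beta_w$ and $\hat\beta_z$ partly cancel. Wider intervals give a guarantee that also covers external fields, as allowed by Katiyar et al. (2020).

**Proposition 3 (External fields).** *Replace P1 by $|\mathbb EX_i|\le\mu_{\max}<1$, and read $\rho_{ij}$ in P2 as a correlation coefficient. Run CQW with empirical covariances in place of $\hat r_{ij}$ and with $h_w=3\varepsilon/\hat s_w$. It recovers $[\mathrm T]$ with probability at least $1-\tau$ when*

$$
n\ge\frac{650\log(d^4/\tau)}{\kappa^2(1-\mu_{\max}^2)^2(1-\rho_{\max})^2}.
$$

## 6. Error Exponent Analyses

For a fixed model, the error exponent of an estimator is

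$$
E(\Psi)=\liminf_{n\to\infty}-\frac1n\log\mathbb P(\Psi\notin[\mathrm T]).
$$

Let $\Psi_{\mathrm{CQW}}$ be CQW run with $\tau=d^4e^{-n/(1000\Lambda)}$. Theorem 3 gives $E(\Psi_{\mathrm{CQW}})\ge1/(1000\Lambda)$ for every model satisfying P1–P3. By Theorem 1, the exponent of $\mathcal M_n$ is at most $1200/\Lambda$.

Write $\Psi_{\mathrm{KA}}$ for the algorithm of Katiyar et al. (2020) and $\Psi_{\mathrm{SGA}}$ for SGA. Both fall short of the optimal exponent by an unbounded factor.

**Proposition 4.** *Let $q_{\max}=0$ and $\rho_{\min}=\rho_{\max}=\rho\le1/4$. On the four-node star with all edge correlations equal to $\rho$,*

$$
\max\{E(\Psi_{\mathrm{KA}}),E(\Psi_{\mathrm{SGA}})\}\le3\rho^4,
\qquad E(\Psi_{\mathrm{CQW}})\ge\frac{3\rho^2}{4000}.
$$

## 7. Discussion and Future Work

We have determined the order of the sample complexity under P1–P3 in every parameter. Several questions remain. Our constants are far apart, and the sharp constant is unknown. We have not tested CQW numerically, and its intervals may be conservative at moderate sample sizes. Finally, we do not know whether the dependence on $\mu_{\max}$ in Proposition 3 is optimal.

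## Appendix A. Proof of Theorem 1

Write $a=\rho_{\min}$, $b=\rho_{\max}$ and $\ell=\log(d/\tau)\ge\log64$. Fix an estimator whose worst-case error is at most $\tau$.

For distributions $Q_0,Q_1$ on a finite set, let $B=\sum\sqrt{Q_0Q_1}$. We use the standard inequalities (Tsybakov, 2009, Ch. 2)

$$
\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n})^2\le1-B^{2n},
\qquad 2\log\frac1B\le D(Q_1\|Q_0)\le\chi^2(Q_1\|Q_0). \tag{6}
$$

The lower bound on $D$ is Jensen's inequality.

Deleting an edge of a tree partitions its nodes into two sets. Call this partition a *split* if both sets have at least two nodes. A split never separates a leaf from its neighbor, so equivalent trees have the same splits.

### A.1 Independent modifications of a star

Let $M=\lfloor d/2\rfloor-1\ge d/5$. Take a noiseless center $o$ and $M$ disjoint pairs of other nodes $(i_k,j_k)$. Attach the remaining one or two nodes to $o$ as noiseless leaves with correlation $b$. Attach each $i_k$ to $o$ with correlation $b$.

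For $\omega\in\{0,1\}^M$, attach $j_k$ with correlation $a$ to $o$ if $\omega_k=0$, and to $i_k$ if $\omega_k=1$. The set $\{i_k,j_k\}$ is a side of a split exactly when $\omega_k=1$. Hence the equivalence class determines $\omega$.

The noise at $i_k$ and $j_k$ will depend only on $\omega_k$. Let $Q_{\omega_k}$ be the law of $(U,W)=(Y_oY_{i_k},Y_oY_{j_k})$.

**Lemma 1.** *For any such family satisfying P1–P3, $2n\log(1/B)\ge\ell/9$.*

*Proof.* A sample is equivalent to $Y_o$ together with all products $Y_oY_i$. The $M$ pairs $(U,W)$ are independent of one another and of the remaining coordinates, whose law does not involve $\omega$. Under a uniform prior, the best probability of guessing $\omega$ is therefore $(1-p)^M$, where $p=\frac12(1-\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n}))$.

Thus $1-\tau\le(1-p)^M\le(1+Mp)^{-1}$, which gives $p\le2\tau/M$. By (6),

$$
B^{2n}\le4p(1-p)\le40\tau/d .
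$$

Finally, $\ell-\log40\ge\ell/9$, because $40^9<64^8$. ∎

**First family.** Use no noise. Then $\mathbb EU=b$, while $\mathbb E[W\mid U]$ equals $a$ under $Q_0$ and $aU$ under $Q_1$. Hence

$$
B=\frac{1+b}2+\frac{1-b}2\sqrt{1-a^2}\ge1-\frac{(1-b)a^2}2 .
$$

It follows that $\log(1/B)\le(1-b)a^2$, and Lemma 1 gives

$$
n\ge\frac{\ell}{18a^2(1-b)}=\frac{\eta^4\Lambda_1\ell}{18}. \tag{7}
$$

**Second family.** Suppose $b\ge\max\{1/2,\eta\}$. Set $\eta_{i_k}=\eta$. Set $\eta_{j_k}=\eta$ if $\omega_k=0$, and $\eta_{j_k}=\eta/b\in[\eta,1]$ if $\omega_k=1$.

Under both laws, $\mathbb EU=\eta b$ and $\mathbb EW=\eta a$. Under $Q_0$ the two variables are independent, so $\mathbb E[UW]=\kappa b$. Under $Q_1$ we have $\mathbb E[UW]=\kappa/b$. Therefore

$$
Q_1(u,w)-Q_0(u,w)=\frac{\kappa(1-b^2)}{4b}\,uw,
\qquad
\chi^2(Q_1\|Q_0)=\frac{\kappa^2(1-b^2)^2}{b^2(1-\eta^2b^2)(1-\eta^2a^2)}\le\frac9{\Lambda_2}.
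$$

The last step uses $(1+b)/b\le3$, $1-\eta^2b^2\ge1-\eta^2$ and $1-\eta^2a^2\ge1-\kappa$. By Lemma 1 and (6),

$$
n\ge\frac{\Lambda_2\ell}{81}\qquad\text{if } b\ge\max\{1/2,\eta\}. \tag{8}
$$

### A.2 A leaf attached to a chain

Suppose $a\le1/2$. For $1\le k\le d-1$, let $\mathrm T_k$ be the chain $1,\dots,d-1$ with node $d$ attached to $k$. Give every edge correlation $a$, and set every $\eta_i=\eta$. Let $P_k$ be the law of $Y$.

These trees are pairwise inequivalent. Let $k<l$. If $k\le d-3$, then $\{1,\dots,k,d\}$ is a side of a split of $\mathrm T_k$ but is disconnected in $\mathrm T_l$. If $k=d-2$, then $\{d-1,d\}$ is a side of a split of $\mathrm T_l$ but is disconnected in $\mathrm T_k$.

By Bayes' rule, posterior means of a uniform sign given conditionally independent observations combine through $s\oplus t=(s+t)/(1+st)$. This operation satisfies $|s\oplus t|\le|s|+|t|$. Put $f_k=\mathbb E[X_k\mid Y_1,\dots,Y_k]$ and $f_0=0$. Then $f_k=(\eta Y_k)\oplus(af_{k-1})$, so $|f_k|\le2\eta$ by induction. The same bound holds from the other end of the chain. Combining the two directions gives

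$$
\big|\mathbb E[X_k\mid Y_1,\dots,Y_{d-1}]\big|\le2\eta+2a\eta\le3\eta .
$$

All $P_k$ give $(Y_1,\dots,Y_{d-1})$ the same law. The conditional mean of $Y_d$ under $P_k$ is $\eta a$ times the posterior mean above, so its magnitude is at most $\min\{3\kappa,1/2\}$. Two signs with means $\mu,\mu'$ have $\chi^2$-divergence $(\mu-\mu')^2/(1-\mu'^2)$. Hence

$$
D(P_k\|P_1)\le\frac{(6\kappa)^2}{3/4}=48\kappa^2 .
$$

For some $k\ge2$, the event $\{\Psi\in[\mathrm T_k]\}$ has probability at most $\tau/(d-2)$ under $P_1^{\otimes n}$. It has probability at least $1/2$ under $P_k^{\otimes n}$. By the data processing inequality,

$$
48\kappa^2n\ge\frac12\log\frac{d-2}\tau-\log2\ge\frac{\ell-\log8}2\ge\frac\ell4
\qquad\text{if } a\le\tfrac12. \tag{9}
$$

### A.3 Combining the bounds

Four cases cover all parameter values.

1. If $b\le1/2$, then $\Lambda\le6/\kappa^2$, and (9) gives $n\ge\Lambda\ell/1152$.
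2. If $\eta\le1/2<b$, then $(1-\eta^2)(1-\kappa)\ge9/16>1-b$. So $\Lambda\le2\Lambda_2$, and (8) gives $n\ge\Lambda\ell/162$.
3. If $b,\eta>1/2$ and $\Lambda_2\le2\Lambda_1$, then (7) gives $n\ge\Lambda\ell/864$.
4. If $b,\eta>1/2$ and $\Lambda_2>2\Lambda_1$, then $1-\eta^2>2(1-b)>1-b^2$. So $\eta<b$, and (8) gives $n\ge\Lambda\ell/162$. ∎

## Appendix B. Proof of Proposition 1

Let $\sigma_i$ be the sign of $\mathbb E[X_1X_i]$. The variables $\sigma_iX_i$ and $\sigma_iY_i$ form a model satisfying P1–P3 in which all correlations are positive. In this appendix, all notation refers to these variables. We check in B.3 that Step 1 finds the signs $\sigma_i$.

### B.1 Population quantities

Fix distinct nodes $w,x,y,z$. Define $s_w,s_z,\beta_w,\beta_z$ by (4), and put $\Delta=\beta_w-\beta_z$. Let $p(w)$ be the node of $\mathrm{path}(x,y)$ nearest to $w$.

**Lemma 2.**

*(a) $|\beta_w|\le(1-r_{xy})/(1+r_{xy})$.*

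*(b) If $\Delta>0$, some edge separates $\{w,x\}$ from $\{y,z\}$.*

*(c) If $w,x,y,z$ is a path and $\rho=\rho_{xy}$, then for $k\in\{w,z\}$,*

$$
s_k\ge\kappa(1+\rho)/2,\qquad \Delta s_k\ge\kappa(1-\rho).
$$

*Proof.* Let $\theta_x=\eta_x\rho_{x,p(w)}$ and $\theta_y=\eta_y\rho_{y,p(w)}$, with $\rho_{ii}=1$. Both lie in $(0,1]$. By (2),

$$
\theta_x\theta_y=r_{xy},\qquad \beta_w=\frac{\theta_x-\theta_y}{\theta_x+\theta_y}.
$$

The ratio $\theta_x/\theta_y$ lies in $[r_{xy},1/r_{xy}]$, which gives (a). This ratio strictly decreases as $p(w)$ moves from $x$ to $y$. So if $\Delta>0$, then $p(w)$ strictly precedes $p(z)$, and any edge between them proves (b).

In case (c), $p(w)=x$ and $p(z)=y$. Thus

$$
\Delta=\frac{2\eta_x\eta_y(1-\rho^2)}{(\eta_x+\rho\eta_y)(\rho\eta_x+\eta_y)},
\qquad
s_w=\frac{\eta_w\rho_{wx}(\eta_x+\rho\eta_y)}2\ge\frac{\kappa(1+\rho)}2 .
$$

Multiplying,

$$
\Delta s_w=\frac{\eta_w\rho_{wx}(1-\rho^2)}{\rho/\eta_y+1/\eta_x}\ge\kappa(1-\rho).
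$$

The argument for $z$ is symmetric. ∎

### B.2 Comparing two estimates

For $k\in\{w,z\}$, put $u=\sqrt{1-r_{xy}}$ and $v_k=\sqrt{1-s_k}$. Both are at most $1$. Let $\hat u,\hat v_k,\hat\Delta$ be the empirical versions of $u,v_k,\Delta$.

**Lemma 3.** *With probability at least $1-\tau$, we have $|\hat r_{ij}-r_{ij}|\le\varepsilon$ for all pairs, and every quadruple with $\hat s_w,\hat s_z>0$ satisfies*

$$
|\hat u\hat v_k-uv_k|\le2\varepsilon\quad(k\in\{w,z\}), \tag{10}
$$

$$
|\hat\Delta-\Delta|\le\tfrac12|\Delta|+h_w+h_z. \tag{11}
$$

*Proof.* Let $L=\log(d^4/\tau)=n\varepsilon^2/2$. We use two standard bounds (Boucheron et al., 2013, Ch. 2). Each fails with probability at most $2e^{-L}$.

- *Chernoff.* The empirical mean $\hat q$ of $n$ independent Bernoulli$(q)$ variables satisfies $D(\mathrm{Ber}(\hat q)\|\mathrm{Ber}(q))\le L/n$.
- *Bernstein.* If $\mathbb E\xi=0$ and $|\xi|\le C$, the mean $\bar\xi$ of $n$ independent copies satisfies $|\bar\xi|\le\varepsilon\sqrt{\mathbb E\xi^2}+C\varepsilon^2/6$.

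**Pairs.** Apply the first bound to $q=\Pr(Y_i\ne Y_j)=(1-r_{ij})/2$. The divergence dominates both $2(\hat q-q)^2$ and $(\sqrt{\hat q}-\sqrt q)^2$. Therefore

$$
|\hat r_{ij}-r_{ij}|\le\varepsilon,\qquad
\big|\sqrt{1-\hat r_{ij}}-\sqrt{1-r_{ij}}\big|\le\varepsilon .
$$

So $|\hat u-u|\le\varepsilon$. Since $\sqrt2\,v_k$ is the Euclidean norm of $(\sqrt{1-r_{xk}},\sqrt{1-r_{yk}})$, also $|\hat v_k-v_k|\le\varepsilon$. When $\hat s_k>0$ we have $\hat v_k\le1$, and (10) follows from

$$
|\hat u\hat v_k-uv_k|\le\hat v_k|\hat u-u|+u|\hat v_k-v_k| .
$$

**Triples.** Put $A_\pm=(Y_x\pm Y_y)/2$ and $\xi_k=(A_--\beta_kA_+)Y_k$. By (4), $\mathbb E\xi_k=0$. Exactly one of $A_+,A_-$ is nonzero, so $|\xi_k|\le1$. By Lemma 2(a),

$$
\mathbb E\xi_k^2=\frac{1-r_{xy}}2+\beta_k^2\,\frac{1+r_{xy}}2\le u^2 .
$$

Bernstein's bound gives

$$
|\bar\xi_k|\le\varepsilon u+\varepsilon^2/6. \tag{12}
$$

**Quadruples.** We first show that

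$$
\mathrm{Cov}(Y_xY_y,Y_wY_z)=2|\Delta|s_ws_z. \tag{13}
$$

If $p(w)=p(z)$, then $\mathrm{path}(x,y)$ and $\mathrm{path}(w,z)$ share no edge, and both sides vanish. Otherwise assume, by symmetry, that $p(w)$ precedes $p(z)$. Independence of the edge products gives $\mathbb E[Y_wY_xY_yY_z]=r_{xw}r_{yz}$, and (2) gives $r_{xy}r_{wz}=r_{xz}r_{yw}$. Substituting $r_{xk}=s_k(1+\beta_k)$ and $r_{yk}=s_k(1-\beta_k)$ proves (13).

Next, $1-r_{ij}=2\Pr(Y_i\ne Y_j)$ obeys the triangle inequality. Averaging the inequalities through $x$ and through $y$ gives $1-r_{wz}\le v_w^2+v_z^2$. Since $A_+A_-=0$ and $A_+^2\le1$,

$$
\begin{aligned}
\mathbb E(\xi_w-\xi_z)^2
&\le\mathbb E[(1-Y_xY_y)(1-Y_wY_z)]+\mathbb E(\beta_wY_w-\beta_zY_z)^2\\
&=u^2(1-r_{wz})+2|\Delta|s_ws_z+\Delta^2+2\beta_w\beta_z(1-r_{wz})\\
&\le3u^2(v_w^2+v_z^2)+4|\Delta| .
\end{aligned}
$$

The last line uses $|\beta_w\beta_z|\le u^2$ and $|\Delta|\le2$. Apply Bernstein's bound with $C=2$, and use $2\varepsilon\sqrt{|\Delta|}\le|\Delta|/2+2\varepsilon^2$. We get

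$$
|\bar\xi_w-\bar\xi_z|\le\tfrac12|\Delta|+\sqrt3\,\varepsilon u(v_w+v_z)+\tfrac73\varepsilon^2. \tag{14}
$$

**Union bound.** Exchanging $x$ with $y$, or $w$ with $z$, only changes the signs of the variables in (12) and (14). The number of events used is thus

$$
\binom d2\Big[1+(d-2)+\binom{d-2}2\Big]\le\frac{d^4}4 .
$$

All of them hold with probability at least $1-\tau$.

**Deriving (11).** We have $\hat\beta_k-\beta_k=\bar\xi_k/\hat s_k$ and $\hat s_k+\hat v_k^2=1$. Consequently

$$
\hat\Delta-\Delta=(\bar\xi_w-\bar\xi_z)+\frac{\hat v_w^2\bar\xi_w}{\hat s_w}-\frac{\hat v_z^2\bar\xi_z}{\hat s_z}.
$$

By (12) and (14), the magnitude of this expression is at most $|\Delta|/2+R_w/\hat s_w+R_z/\hat s_z$, where

$$
R_k=\hat s_k\big(\sqrt3\,\varepsilon uv_k+\tfrac76\varepsilon^2\big)+\hat v_k^2\big(\varepsilon u+\tfrac16\varepsilon^2\big).
$$

Using (10) and $u\le\hat u+\varepsilon$,

$$
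R_k\le\varepsilon\hat u\hat v_k\big(\sqrt3\,\hat s_k+\hat v_k\big)
+\varepsilon^2\Big[\big(2\sqrt3+\tfrac76\big)\hat s_k+\tfrac76\hat v_k^2\Big].
$$

Now $\sqrt3(1-v^2)+v\le2$ for all $v$, and the square bracket is at most $5$. Hence $R_k\le\hat s_kh_k$, which proves (11). ∎

### B.3 Faithfulness

Work on the event of Lemma 3. Condition (3) gives

$$
\varepsilon^2\le\frac1{500\Lambda}\le\frac{\kappa^2(1-\rho_{\max})}{500},
\qquad\text{so}\qquad \varepsilon\le\frac\kappa{22}. \tag{15}
$$

**Signs.** Each edge of the spanning tree in Step 1 has maximum weight across the cut that it defines. Some edge of $\mathrm T$ crosses that cut, so this weight is at least $\kappa-\varepsilon>\varepsilon$. Since $\hat r_{ij}\ge r_{ij}-\varepsilon>-\varepsilon$, we get $\hat r_{ij}>0$ on every spanning-tree edge. Thus $\sigma$ is the unique sign vector with $\sigma_1=1$ that meets the requirement of Step 1.

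**F1.** A certified quadruple has $\hat s_w,\hat s_z>0$ and $\hat\Delta>h_w+h_z$. By (11), $\Delta+|\Delta|/2>0$. Hence $\Delta>0$, and Lemma 2(b) applies.

**F2.** Let $w,x,y,z$ be a path. Put $\rho=\rho_{xy}$ and $m=\kappa(1-\rho)$, and let $k\in\{w,z\}$. By Lemma 2(c), $s_k\ge\max\{\kappa/2,\kappa\rho\}$. Thus $\hat s_k\ge s_k-\varepsilon\ge\frac{10}{11}s_k>0$. Moreover,

$$
u^2v_k^2\le(1-\eta^2\rho)(1-\kappa\rho)\le(1-\rho)+\rho(1-\eta^2)(1-\kappa)\le\Lambda m^2 .
$$

The middle inequality is convexity of the product as a function of $\rho\in[0,1]$. The last one uses (1) and $\rho\le\rho_{\max}$.

By (15), $\varepsilon uv_k\le m/22$ and $\varepsilon^2\le m/500$. With (10) and Lemma 2(c), this gives

$$
h_k\le\frac{2\varepsilon uv_k+9\varepsilon^2}{\hat s_k}
\le\frac{11}{10}\Big(\frac1{11}+\frac9{500}\Big)\frac m{s_k}<\frac\Delta8 .
$$

Now (11) yields $\hat\Delta\ge\Delta/2-h_w-h_z>h_w+h_z$. The quadruple is therefore certified. ∎

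## Appendix C. Proof of Proposition 2

Distances in this appendix count edges of $\mathrm T$. For an edge $e$, let $\phi(e)$ be the largest distance from a node to the nearer endpoint of $e$. Then $1\le\phi(e)\le d-2$.

### C.1 Lengths of walks

**Lemma 4.** *Suppose the certified quadruples are faithful. Then $g(x,y)\le\phi(e)$ for every edge $e$ on $\mathrm{path}(x,y)$. If $e=\{x,y\}$ is an edge, then $g(x,y)=\phi(e)$.*

*Proof.* Consider a walk $x_1,\dots,x_t$ with $\{x_1,x_2\}=\{x,y\}$. If $t=3$, then $t-2\le\phi(e)$ trivially. Suppose $t\ge4$.

For $1\le j\le t-3$, F1 provides an edge $e_j$ separating $\{x_j,x_{j+1}\}$ from $\{x_{j+2},x_{j+3}\}$. Let $V_j$ be the side containing the latter pair.

Let $j\le t-4$. The edge $e_j$ lies on $\mathrm{path}(x_{j+1},x_{j+2})$, and this path avoids $V_{j+1}$. So $V_{j+1}$ is a connected set that contains neither endpoint of $e_j$. It also contains $x_{j+3}\in V_j$. Hence $V_{j+1}\subsetneq V_j$.

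It follows that $e_1,\dots,e_{t-3}$ are distinct, and that each separates $\mathrm{path}(x,y)$ from $\{x_{t-1},x_t\}$. At least one of $x_{t-1},x_t$ is not an endpoint of $e_{t-3}$. That node is at distance at least $t-2$ from every node of $\mathrm{path}(x,y)$. This proves the inequality.

For equality, let $e=\{x,y\}$ and take a node $z$ farthest from $e$, say on the side of $y$. The path $x,y,\dots,z$ has $\phi(e)+2$ nodes, and it is a walk by F2. ∎

By Lemma 4, walks have bounded length. Moreover, for every $k$, the graph $\{g\ge k\}$ has the same components as the forest $\{e\in\mathrm T:\phi(e)\ge k\}$.

### C.2 The merging step

Let a longest path of $\mathrm T$ have length $2R$, and root $\mathrm T$ at its midpoint $c$. This is either a non-leaf node or the middle of an edge $e_0$ with two non-leaf endpoints. In the latter case, neither endpoint of $e_0$ counts as a child of the other.

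Every node is within distance $R$ of $c$, and distance $R$ is attained in two different branches at $c$. Hence an edge $e$ from a node $p$ to one of its children satisfies

$$
\phi(e)=R+\mathrm{dist}(c,p).
$$

If $e_0$ exists, then $\phi(e_0)=R-\frac12$.

As $k$ decreases, all edges from $p$ to its children therefore enter the forest together. They enter after the edges below them and before the edge above $p$. At that moment Step 4 merges $\{p\}$ with the complete subtrees of the children of $p$. The singleton blocks among these are $\{p\}$ and the leaf children of $p$. So the new head, which we call $\pi(p)$, is either $p$ or a leaf adjacent to $p$.

Extend $\pi$ to the permutation that exchanges each non-leaf $p$ with $\pi(p)$ and fixes all other nodes. The edges added in the merge at $p$ are exactly $\{\pi(p),\pi(p')\}$ for the children $p'$ of $p$. If $e_0=\{p,p'\}$ exists, the last merge adds $\{\pi(p),\pi(p')\}$. The output is thus $\pi(\mathrm T)$, which belongs to $[\mathrm T]$.

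### C.3 Running time

Walks correspond to directed walks in the graph on ordered triples that has an arc $(w,x,y)\to(x,y,z)$ for each certified quadruple. We represent this graph with $O(d^3)$ arcs.

For each $(x,y)$, sort the other nodes as $z_1,\dots,z_{d-2}$ by increasing right endpoint of $I_{xy}(\cdot)$. The successors of $(w,x,y)$ form a prefix of this list, found by binary search. Introduce one auxiliary vertex for each nonempty prefix. Give the $j$th prefix an arc of length $0$ to $(x,y,z_j)$ and, if $j>1$, another to the $(j-1)$th prefix. Give $(w,x,y)$ an arc of length $1$ to its prefix, if that prefix is nonempty.

The construction takes $O(d^3\log d)$ operations. A topological sort then either detects a cycle or yields all longest path lengths, and hence $g$, in $O(d^3)$ operations. Step 4 takes $O(d^2)$ operations for each $k$. ∎

## Appendix D. Proof of Proposition 3

Correlation coefficients in a binary tree model multiply along paths (Katiyar et al., 2020, Lemma 1). Redefine $r_{ij}$ as $\mathrm{Cov}(Y_i,Y_j)$. Then (2) holds with $\eta_i$ replaced by $\eta_i\sqrt{1-(\mathbb EX_i)^2}$. Lemma 2 uses only (2). After correcting signs as in Appendix B, it therefore holds with $\kappa$ replaced by $\kappa'=\kappa(1-\mu_{\max}^2)$.

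By Hoeffding's inequality, with probability at least $1-\tau$ the empirical means of all $Y_i$ and $Y_iY_j$ are within $\varepsilon$ of their expectations. On this event, $|\hat r_{ij}-r_{ij}|\le3\varepsilon$. The assumed sample size gives $18\varepsilon<\kappa'(1-\rho_{\max})$. Step 1 thus finds the correct signs, by the argument of B.3.

When $\hat s_w>0$,

$$
\hat s_w(\hat\beta_w-\beta_w)=\frac{1-\beta_w}2(\hat r_{xw}-r_{xw})-\frac{1+\beta_w}2(\hat r_{yw}-r_{yw}).
$$

The right side has magnitude at most $3\varepsilon$. So every interval $I_{xy}(w)$ contains $\beta_w$, and Lemma 2(b) gives F1.

For a path $w,x,y,z$ and $k\in\{w,z\}$, Lemma 2(c) and $\Delta\le2$ give

$$
\Delta\hat s_k\ge\kappa'(1-\rho_{\max})-6\varepsilon>12\varepsilon .
$$

Hence $\hat s_k>0$ and $h_k<\Delta/4$. The two intervals are disjoint and correctly ordered, which gives F2. Proposition 2 completes the proof. ∎

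## Appendix E. Proof of Proposition 4

Here $\Lambda^{-1}=\rho^2(1-\rho)\ge3\rho^2/4$, which gives the bound for CQW.

Let $P$ be the law of the star, with center $1$, and let $\alpha=(1+\rho^2)/2$. For a distribution $Q$ on $\{\pm1\}^4$, form the following products of its second moments:

$$
C_2=r_{12}r_{34},\qquad C_3=r_{13}r_{24},\qquad C_4=r_{14}r_{23}.
$$

Propositions 2(b) and 3(b) of Tandon et al. (2021) state that

$$
\begin{aligned}
E(\Psi_{\mathrm{KA}})&=\min\{D(Q\|P): C_3/C_2\le\alpha,\ C_3/C_4\ge\alpha\},\\
E(\Psi_{\mathrm{SGA}})&=\min\{D(Q\|P): \sqrt{|C_3C_4|}/|C_2|\le\alpha\}.
\end{aligned}
$$

Take $Q(y)=P(y)+\rho^2y_3y_4/16$. This is a distribution, because $P(y)\ge(3/4)^3/16$ and $\rho^2\le1/16$. The perturbation doubles $r_{34}$ and changes no other second moment. So $C_2=2\rho^3$ and $C_3=C_4=\rho^3$. Since $1/2<\alpha<1$, this $Q$ is feasible in both minimizations. Finally,

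$$
D(Q\|P)\le\chi^2(Q\|P)\le(4/3)^3\rho^4\le3\rho^4 . \qquad ∎
$$
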